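# Nearly sharp convergence rates of the replicator iteration for homogeneous polynomials of degree at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replicator iteration for maximizing a homogeneous polynomial of degree $d\ge3$ with positive coefficients over the unit simplex in $\mathbb R^n$. From every starting point the iterates converge to a single point. After $k$ steps the distance to this point is $O(k^{-1/\mu})$ and the gap to its objective value is $O(k^{-1-1/\mu})$, where $\mu=(d-1)^{n-1}$. No second order, strict complementarity or isolatedness condition is needed. For all $n\ge2$, $d\ge3$ we construct examples showing that $\mu$ cannot be reduced by more than a factor 64. For $n=2$ it is optimal.

**Keywords** Optimization over the simplex · Homogeneous polynomials · Replicator transformation · Rate of convergence · Łojasiewicz inequality

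**Mathematics Subject Classification** 90C26 · 91A22 · 14P10

## 1 Introduction

This paper is concerned with the problem $P$ of maximizing a homogeneous polynomial $f$ of degree $d$ over the unit simplex, and with the replicator iteration for solving it (cf. (1), (2)). The iteration is monotone by the inequality of Baum and Eagon [4], and its behavior near local maximizers was examined in [5]. For $d=2$ it always converges to a single point [13, 14]. In that case the error is $O(k^{-1/2})$, and linear convergence is characterized by strict complementarity [14].

For $d>2$, Ahmed and Still [2] asked whether the iterates always converge, and how fast. They proved convergence when some limit point is a KKT point satisfying a sufficient second order condition [2, Theorem 3]. Their theorem gives no rate.

The closest later work is that of Chen and So [8], see also [7]. They prove convergence of the related entropic Bregman gradient method for subanalytic objectives by applying the Łojasiewicz inequality after the substitution $x_i=u_i^2$. That idea also applies to the replicator iteration, so convergence alone should not be regarded as the contribution of this paper. The difficulty lies in the rate. The Łojasiewicz exponent after the substitution is estimated in [8, 15, 16] under strict complementarity or under convexity and error bound assumptions. Without such assumptions, the general bound of D'Acunto and Kurdyka [9] leads to an error $O(k^{-1/R})$ with $R=2d(6d-3)^{n-2}-2$.

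We show that for $d\ge3$ and positive coefficients, $R$ can be replaced by $(d-1)^{n-1}$, and that this is best possible up to an absolute factor. Two points need new arguments. First, the substitution doubles the degree. We avoid it by moving curves into complex coordinate subspaces, where the ordinary gradient can be used. Second, the usual estimate of the distance by the remaining path length would lose half of the exponent. We recover this loss with a second inequality, which does not require isolated fixed points.

Section 2 fixes the notation and gives a growth estimate. Section 3 proves the two inequalities. Section 4 contains the main result, Theorem 2. Slowly converging sequences are constructed in Sect. 5, and Sect. 6 lists what remains open.

## 2 Preliminaries

Let $n\ge2$, $d\ge3$ and $N=\{1,\dots,n\}$. We consider

$$P:\quad \max\ f(x)=\sum_{i_1,\dots,i_d=1}^n a_{i_1,\dots,i_d}\,x_{i_1}\cdots x_{i_d}\quad\text{s.t.}\quad x\in\Delta_n=\{x\ge0\mid e^Tx=1\},\tag{1}$$

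where $e$ is the vector of ones and the tensor $A=(a_{i_1,\dots,i_d})$ is symmetric. As in [2] we assume throughout that $A>0$. On $\Delta_n$, any polynomial of degree at most $d$ can be written in this form after adding a large constant (cf. [2, Remark 3, Sect. 4.4]).

The replicator iteration is

$$x^{(k+1)}=y(x^{(k)}),\qquad y_i(x)=x_i\,g_i(x),\qquad g_i(x)=\frac{\partial_if(x)}{d\,f(x)},\quad i\in N.\tag{2}$$

On $\Delta_n$ we have $\sum_ix_ig_i(x)=1$ and $0<g_i(x)\le K$, where $K$ is the quotient of the largest and the smallest entry of $A$.

A point $\bar x\in\Delta_n$ is a fixed point of $y$ if and only if $g_i(\bar x)=1$ whenever $\bar x_i>0$. A fixed point is a KKT point of $P$ if $g_i(\bar x)\le1$ for all $i$. It satisfies strict complementarity (SC) if $g_i(\bar x)\ne1$ whenever $\bar x_i=0$. For a fixed point $\bar x$ we put

$$\bar n=|\{i\in N\mid g_i(\bar x)=1\}|,\qquad \mu(\bar x)=(d-1)^{\bar n-1}\le(d-1)^{n-1}.\tag{3}$$

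Progress will be measured by the function

$$W(x)=\sum_{i\in N}x_i\,(g_i(x)-1)^2,$$

which vanishes exactly at the fixed points. Estimates of the following type are known (cf. [14] and [2, Sect. 4.1]).

**Lemma 1** *There is $\kappa>0$ such that for all $x\in\Delta_n$,*

$$\|y(x)-x\|^2\le W(x)\qquad\text{and}\qquad f(y(x))-f(x)\ge\kappa\,W(x).$$

**Proof** The first relation follows from $x_i^2\le x_i$. For the second, choose $(i_1,\dots,i_d)$ at random with probability $a_{i_1,\dots,i_d}x_{i_1}\cdots x_{i_d}/f(x)$. Each index has distribution $y(x)$, and $f(y(x))/f(x)$ is the expectation of $g_{i_1}\cdots g_{i_d}$. Jensen's inequality gives

$$\log\frac{f(y(x))}{f(x)}\ge d\sum_ix_ig_i\log g_i=d\sum_ix_i(g_i\log g_i-g_i+1)\ge\frac d{2K}W(x).$$

Now use $\log s\le s-1$ and $\min_{\Delta_n}f>0$. $\square$

In particular, every limit point of (2) is a fixed point.

Near a fixed point $\bar x$ we use local coordinates. Renumber the variables so that $\bar x_n>0$, and put

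$$m=n-1,\qquad z_i=x_i-\bar x_i\quad(1\le i\le m),\qquad h(z)=f(\bar x)-f(x),$$

where $x_n=1-x_1-\dots-x_m$. Then $h$ is a polynomial of degree at most $d$ with $h(0)=0$, and

$$\partial_ih(z)=-d\,f(x)\,\bigl(g_i(x)-g_n(x)\bigr).\tag{4}$$

For $x\in\Delta_n$ near $\bar x$ we have $|z_i|\le x_i$ and $\sum_ix_i(g_i-g_n)^2\le(2+2/x_n)W(x)$. Hence

$$V(z):=\sum_{i=1}^m|z_i|\,|\partial_ih(z)|^2\le C\,W(x),\qquad \|x-\bar x\|\le\sqrt n\,\|z\|.\tag{5}$$

Here and below, $\|\cdot\|$ is the Euclidean norm and $C$ is a positive constant which may change from line to line. We write $s_k\asymp t_k$ if $s_k/t_k$ stays between two positive constants, and we abbreviate $D=d-1\ge2$.

## 3 Gradient inequalities near a fixed point

We compare $h$, $V$ and $\|z\|$ along complex curves. An *arc* is a vector $z(t)$ of convergent complex Puiseux series with positive exponents. The order $\operatorname{ord}$ of a series, or of a vector of series, is the least exponent that occurs, and $\operatorname{ord}0=\infty$. For $I\subset\{1,\dots,m\}$, let $\mathbb C^I$ be the subspace where $z_i=0$ for all $i\notin I$.

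### 3.1 Reduction to a coordinate subspace

The next lemma is the main tool. It replaces an arc by one in a coordinate subspace, keeps the orders of $z$ and $h$, and bounds the gradient within that subspace by the former size of $V/|h|$. Step 2 adapts the classical principle that limits of conormal varieties are isotropic.

**Lemma 2** *Let $z(t)$ be an arc with integer exponents and $h(z(t))\not\equiv0$. Along this arc put*

$$b=\operatorname{ord}h,\qquad c=\operatorname{ord}z,\qquad a=2b-\min_i\,(\operatorname{ord}z_i+2\operatorname{ord}\partial_ih).\tag{6}$$

*Then $c\le a$, and there are a set $I$ and an arc $z^*$ in $\mathbb C^I$ with*

$$\operatorname{ord}z^*=c,\qquad\operatorname{ord}h(z^*)=b,\qquad\operatorname{ord}\partial_ih(z^*)\ge b-a\quad\text{for all }i\in I.$$

**Proof** The series $t\frac{\mathrm d}{\mathrm dt}h(z(t))=\sum_itz_i'\,\partial_ih$ has order $b$. So $\operatorname{ord}z_i+\operatorname{ord}\partial_ih\le b$ for some $i$, and then $a\ge\operatorname{ord}z_i\ge c$.

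Let $S\subset\{1,\dots,m\}$ have complement $L$. Call an arc *$S$-admissible* if along it

$$\operatorname{ord}z=c,\quad\operatorname{ord}h=b,\quad\operatorname{ord}(z_i\partial_ih)\ge b+1\ \ (i\in S),\quad\operatorname{ord}\partial_jh\ge b-a\ \ (j\in L).$$

The given arc is admissible for $S=\{i\mid\operatorname{ord}z_i>a\}$. Indeed, (6) gives $2\operatorname{ord}(z_i\partial_ih)\ge2b-a+\operatorname{ord}z_i>2b$ for $i\in S$, and $2\operatorname{ord}\partial_jh\ge2b-2a$ for $j\in L$.

From now on let $S$ be minimal among the sets which have an admissible arc. Then

$$\operatorname{ord}z_i>a\ge c\quad\text{for every $S$-admissible arc and every }i\in S,\tag{7}$$

since otherwise $i$ could be moved to $L$. If $S=\emptyset$ we are done. So let $l:=|L|<m$.

*Step 1: A variety describing the admissible arcs.* For $t\ne0$ and $Y\in\mathbb C^m$ put $z=t^cY$ and

$$H=\frac{h(z)}{t^b},\qquad P_j=\frac{\partial_jh(z)}{t^{b-a}}\ \ (j\in L),\qquad Q_i=\frac{z_i\,\partial_ih(z)}{t^{b+1}}\ \ (i\in S).$$

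Take the closure of the set of all these points $(t,Y,H,P,Q)$, and remove the points where $Y=0$ or $H=0$. The result $X$ is an irreducible variety of dimension $m+1$. Each $S$-admissible arc has a limit in $X_0=X\cap\{t=0\}$. Thus $X_0$ is nonempty, and all its components have dimension $m$.

Conversely, let an irreducible subvariety of $X$ pass through a point of $X_0$ without lying in $X_0$. It contains a curve through this point on which $t\not\equiv0$. A Puiseux parametrization of the curve by $t$ gives an $S$-admissible arc $z=t^cY(t)$. Applying this to $X$ itself and using (7), we find

$$Y_i=0\quad\text{on }X_0\quad\text{for all }i\in S.\tag{8}$$

*Step 2: For each component $E$ of $X_0$, the projection of $E$ to the coordinates $(Y,H,P)$ has dimension at most $l$.*

In the normalization of $X$ take a component $\tilde E$ of $\{t=0\}$ lying over $E$. Near a general point of $\tilde E$ there are holomorphic coordinates $(\tau,w)\in\mathbb C\times\mathbb C^m$ such that $t$ is a power of $\tau$, and each $Y_i$ is a power of $\tau$ times a nonvanishing function.

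Let $\mathrm d$ denote the exterior derivative with respect to $w$ only. The forms $\mathrm dY_i/Y_i$ are then closed and holomorphic, also at $\tau=0$. For $\tau\neq0$ put $\theta_j=t^{c-a}\mathrm dY_j$, $j\in L$. Dividing $\mathrm dh=\sum_i\partial_ih\,\mathrm dz_i$ by $t^b$ gives

$$\mathrm dH=\sum_{j\in L}P_j\theta_j+t\sum_{i\in S}Q_i\frac{\mathrm dY_i}{Y_i}.\tag{9}$$

Applying $\mathrm d$ once more, we obtain

$$\sum_{j\in L}\mathrm dP_j\wedge\theta_j=O(|t|).\tag{10}$$

Fix $w$, and for $\tau\ne0$ consider the linear map $\Phi=(\theta,\mathrm dP):\mathbb C^m\to\mathbb C^{l}\times\mathbb C^l$. On its target space define

$$\omega\bigl((\zeta,\chi),(\zeta',\chi')\bigr)=\chi^T\zeta'-\chi'^T\zeta,\qquad J(\zeta,\chi)=(\bar\chi,-\bar\zeta).$$

The map $J$ is a conjugate linear isometry with $\omega(\phi,J\phi)=\|\phi\|^2$. Relation (10) says that $|\omega(\Phi u,\Phi v)|\le C|t|\,\|u\|\,\|v\|$.

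Let $s_1\ge\dots\ge s_m\ge0$ be the square roots of the eigenvalues of $\Phi^*\Phi$, with orthonormal eigenvectors $u_1,\dots,u_m$. Suppose $s_{l+1}>0$, and let $T$ be the span of $u_1,\dots,u_{l+1}$. The complex subspaces $\Phi T$ and $J\Phi T$ of $\mathbb C^{2l}$ both have dimension $l+1$, so they intersect nontrivially. Thus there are $u,v\in T$ with $\Phi v=J\Phi u$ and $\|\Phi u\|=1$. It follows that

$$1=\omega(\Phi u,\Phi v)\le C|t|\,s_{l+1}^{-2}.$$

In all cases, therefore, $\|\Phi u_i\|=O(|t|^{1/2})$ for $i>l$.

Let $\tau\to0$ along a sequence for which $u_{l+1},\dots,u_m$ converge. Their limits span a space of dimension $m-l$. At the point $(0,w)$ this space is annihilated by $\mathrm dP$. It is annihilated by $\mathrm dH$ because of (9). It is annihilated by $\mathrm dY_j$, $j\in L$, because $\mathrm dY_j=t^{a-c}\theta_j$ and $a\ge c$, and by $\mathrm dY_i$, $i\in S$, because of (8). So $(Y,H,P)$ has rank at most $l$ on an open part of $\tilde E$, which proves the claim.

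*Step 3: Passing to $Q=0$.* Let $E'$ be the closure of the projection in Step 2. The closure of $E$ has dimension $m$ and lies in the irreducible set $\{0\}\times E'\times\mathbb C^{|S|}$, whose dimension is at most $m$. So the two sets coincide and $\dim E'=l$. The conditions $Y\ne0$, $H\neq0$ do not involve $Q$. Hence $X_0\cap\{Q=0\}$ is nonempty and has dimension $l$.

On the other hand, each component of $X\cap\{Q=0\}$ has dimension at least $m+1-|S|=l+1$. A component which meets $X_0$ therefore does not lie in $X_0$. By Step 1 it yields an $S$-admissible arc $z^*$ with $z_i^*\,\partial_ih(z^*)\equiv0$ for $i\in S$. The lemma follows with $I=\{i\mid z_i^*\not\equiv0\}$. $\square$

### 3.2 An estimate on each subspace

We need the following degree bound of Ein and Lazarsfeld [10, part (i) of the main theorem, and Example 1].

**Theorem 1** *Let a nonzero ideal sheaf on the complex projective space $\mathbb P^l$ be generated by forms of degree $D$. Let $\pi$ be its normalized blow-up, with exceptional divisor $\sum_ir_iE_i$, and put $Z_i=\pi(E_i)$ (repetitions are allowed). Then the union of the $Z_i$ is the common zero set of the forms, and*

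$$\sum_ir_i\,D^{\dim Z_i}\deg Z_i\le D^l.\tag{11}$$

We combine it with the standard method of checking an inequality on the divisors $E_i$ (cf. [12]).

**Lemma 3** *Let $p\not\equiv0$ be a polynomial of degree at most $d$ on $\mathbb C^l$ with $p(0)=0$. There are integers $0\le\rho\le\sigma$ such that*

$$\|z\|^{\sigma-\rho}\,|p(z)|^{\rho}\le C\,\|\nabla p(z)\|^{\rho+1}\quad\text{for all $z$ near }0,\tag{12}$$

*and such that*

(a) *$\rho\le D^{l-1}$ and $\sigma\le D^l$;*

(b) *if $l\ge2$ and $\sigma>\rho$, then $\sigma+\rho\le D^l-1$.*

**Proof** If $\nabla p(0)\ne0$, take $\sigma=\rho=0$. Otherwise homogenize the partial derivatives of $p$ to forms $F_1,\dots,F_l$ of degree $D$ and apply Theorem 1. Put

$$\sigma=\max\{r_i\mid0\in Z_i\},\qquad\rho=\max\{r_i\mid0\in Z_i,\ \dim Z_i>0\},$$

where $\max\emptyset=0$. Then (a) follows from (11).

Let $0\in Z_i$. The gradient of $p$ vanishes on the irreducible set $Z_i\cap\mathbb C^l$, so $p=0$ there. On a small disc transversal to $E_i$ at a general point, $\nabla p\circ\pi$ has order $r_i$. By the chain rule, the derivative of $p\circ\pi$ on this disc has order at least $r_i$. Hence

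$$\operatorname{ord}_{E_i}p\ge r_i+1.\tag{13}$$

We claim that each $z_j^{\sigma-\rho}p^\rho$ has order at least $(\rho+1)r_i$ along $E_i$. If $\dim Z_i>0$, this follows from (13) and $\rho\ge r_i$. If $Z_i=\{0\}$, then $z_j$ vanishes on $E_i$, and the order is at least $\sigma-\rho+\rho(r_i+1)\ge(\rho+1)r_i$.

Now work over a neighborhood of $0$ which misses the remaining $Z_i$. By normality, the quotient of $z_j^{\sigma-\rho}p^\rho$ by the $(\rho+1)$-st power of a local generator of the pulled back ideal is holomorphic. As $\pi$ is proper, (12) follows. In the same way (13) gives $|p|^\sigma\le C\|\nabla p\|^{\sigma+1}$, so that

$$|p(z)|=o(\|\nabla p(z)\|)\quad\text{for }z\to0.\tag{14}$$

Let $l\ge2$ and $\sigma>\rho$. Then (11) yields $\sigma+D\rho\le D^l$. This proves (b) unless $\rho=0$ and $\sigma=D^l$. In that case the sum (11) has only one term, so the origin is the only common zero of the $F_i$ in $\mathbb P^l$. We show that $p$ is then homogeneous. (This is an instance of the known fact that only cones attain the largest possible Milnor number.)

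The polynomial $\tilde p=d\,p-z^T\nabla p$ has degree at most $D$. Let $\tilde F$ be its homogenization to degree $D$. Fix $z^0\ne0$ and put $v=\nabla p(z^0)\neq0$, say with $v_1\ne0$. The solution set of the $l-1$ equations $v_1F_i=v_iF_1$ contains an irreducible projective curve $\Gamma$ through $z^0$. The form $F_1$ has a zero on $\Gamma$, and such a zero can only be the origin. So $\tilde F/F_1$ is holomorphic on $\Gamma\setminus\{0\}$, and by (14) it tends to zero at the origin. By the maximum principle it vanishes on $\Gamma$, whence $\tilde p(z^0)=0$.

Thus $\tilde p\equiv0$, and $p$ is homogeneous of degree $d$ with $\nabla p(z)\ne0$ for $z\ne0$. Consequently (12) holds with the pair $(\sigma,\rho)=(D,0)$, which satisfies (a) and (b). $\square$

### 3.3 Two inequalities on the simplex

**Lemma 4** *Let $\bar x$ be a fixed point of $y$ and $\mu=\mu(\bar x)$. There are $\nu\in\{\mu+1,\mu+2\}$ and $C,\varepsilon>0$ such that every $x\in\Delta_n$ with $\|x-\bar x\|<\varepsilon$ and $\delta:=f(\bar x)-f(x)\ge0$ satisfies*

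$$\delta^{1+\mu/\nu}\le C\,W(x),\tag{15}$$

*and also*

$$\|x-\bar x\|\le C\,\delta^{1/\nu}\qquad\text{or}\qquad\delta^{2-2/\nu}\le C\,W(x).\tag{16}$$

**Proof** We first find $\nu\in\{\mu+1,\mu+2\}$ such that the numbers (6) satisfy

$$a\ge(1-\mu/\nu)\,b\qquad\text{and}\qquad\max\{c,a/2\}\ge b/\nu\tag{17}$$

for every arc as in Lemma 2. If $a\ge b$, then (17) holds for both values of $\nu$. So consider arcs with $a<b$, and take $I$ and $z^*$ from Lemma 2. Since $b-a>0$,

$$\emptyset\ne I\subset I_0:=\{i\le m\mid\partial_ih(0)=0\}.$$

By (3) and (4) we have $\mu=D^{|I_0|}$. If $I_0=\emptyset$, there are no such arcs. If $|I_0|=1$, then $h$ restricts on $\mathbb C^I$ to a nonzero polynomial in one variable. Hence $b\le dc\le da$, and (17) holds with $\nu=d=\mu+1$.

Let $|I_0|\ge2$, so that $\mu\ge4$. For each $I\subset I_0$ with $h\not\equiv0$ on $\mathbb C^I$, fix a pair $(\sigma_I,\rho_I)$ for this restriction by Lemma 3. Inserting $z^*$ into (12) gives $(\sigma_I-\rho_I)c+\rho_Ib\ge(\rho_I+1)(b-a)$, that is,

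$$b\le(\sigma_I-\rho_I)\,c+(\rho_I+1)\,a.\tag{18}$$

For $I\ne I_0$, Lemma 3(a) gives $\sigma_I\le\mu/2$ and $\sigma_I+\rho_I\le3\mu/4\le\mu-1$. There are two cases.

- All pairs satisfy $\sigma_I\le\mu/2$. Then (18) and $c\le a$ give $b\le(\mu/2+1)a$. So (17) holds with $\nu=\mu+2$.
- We have $\sigma_{I_0}>\mu/2$. Then $\sigma_{I_0}>\rho_{I_0}$, and by Lemma 3(b) all pairs satisfy $\sigma_I+\rho_I\le\mu-1$. Now (18) gives
$$b\le(\sigma_I+\rho_I+2)\max\{c,a/2\}\le(\mu+1)\max\{c,a/2\}\le(\mu+1)a.$$
So (17) holds with $\nu=\mu+1$.

Suppose that (16) fails for all $C,\varepsilon$. By (5), the origin then lies in the closure of the semialgebraic set

$$\{(z,s)\in\mathbb R^{m+1}\mid s>0,\ h(z)>0,\ h(z)^{1/\nu}<s\|z\|,\ V(z)<s\,h(z)^{2-2/\nu}\}.$$

By the curve selection lemma [6, Proposition 8.1.13], some real analytic curve $(z(t),s(t))$ starts at the origin and lies in this set for small $t>0$. Along it $V$ has order $2b-a$. So $b/\nu>c$ and $2b-a>2b-2b/\nu$, contradicting (17). In the same way, a failure of (15) gives a curve with $2b-a>(1+\mu/\nu)b$, again contradicting (17). $\square$

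## 4 Convergence rate of the replicator iteration

In [2, Theorem 3(a)], convergence of (2) is proved if a limit point is a KKT point satisfying the sufficient second order condition. By [2, Theorem 3(b)], such a point is an isolated fixed point and attracts a neighborhood if SC holds as well. The next theorem needs neither condition and adds the rate. The first part of its proof is the usual Łojasiewicz argument (cf. [1, 3, 8]).

**Theorem 2** *Let $n\ge2$, $d\ge3$ and $A>0$.*

(a) *For every $x^{(0)}\in\Delta_n$ the iterates (2) converge to a fixed point $\bar x$, which is a KKT point if $x^{(0)}>0$. With $\mu=\mu(\bar x)\le(d-1)^{n-1}$ from (3) and a constant $C$ depending on $A$ and $x^{(0)}$,*

$$\|x^{(k)}-\bar x\|\le C\,k^{-1/\mu},\qquad0\le f(\bar x)-f(x^{(k)})\le C\,k^{-1-1/\mu}\qquad\text{for all }k\ge1.\tag{19}$$

(b) *Every strict local maximizer $\bar x$ of $P$ is an isolated fixed point. For all $x^{(0)}\in\Delta_n$ close enough to $\bar x$, the iterates converge to $\bar x$ and satisfy (19).*

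**Proof** (a) Let $\bar x$ be a limit point. It is a fixed point, and $\delta_k:=f(\bar x)-f(x^{(k)})$ decreases to zero. Take $\nu,\varepsilon$ from Lemma 4, and put $W_k=W(x^{(k)})$ and $B=\{x\in\Delta_n\mid\|x-\bar x\|<\varepsilon\}$.

For fixed $\beta\in(0,1)$ and $C$ there is $C'$ such that

$$\delta_k^{2-2\beta}\le CW_k\quad\Longrightarrow\quad\|x^{(k+1)}-x^{(k)}\|\le C'(\delta_k^\beta-\delta_{k+1}^\beta).\tag{20}$$

This is clear if $W_k=0$. Otherwise $\delta_k>0$, and Lemma 1 and the concavity of $s^\beta$ give

$$\|x^{(k+1)}-x^{(k)}\|\le\frac{W_k}{\sqrt{W_k}}\le\frac{\sqrt C}\kappa\,\delta_k^{\beta-1}(\delta_k-\delta_{k+1})\le\frac{\sqrt C}{\kappa\beta}(\delta_k^\beta-\delta_{k+1}^\beta).$$

By (15), the implication (20) applies with $\beta=(1-\mu/\nu)/2$ whenever $x^{(k)}\in B$. Choose $k_0$ with

$$\|x^{(k_0)}-\bar x\|+C'\delta_{k_0}^\beta<\varepsilon.\tag{21}$$

Summing (20), we see by induction that all later iterates lie in $B$ and that the step lengths are summable. So $x^{(k)}\to\bar x$.

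If $x^{(0)}>0$, all iterates are positive. An index with $\bar x_i=0$ and $g_i(\bar x)>1$ would make $x_i^{(k)}$ eventually increasing, which is impossible. Hence $\bar x$ is then a KKT point.

We turn to (19). If some $\delta_k$ vanishes, the sequence is eventually constant. So let all $\delta_k>0$, and put $\gamma=\mu/\nu$. For $k\ge k_0$, the convexity of $s^{-\gamma}$, Lemma 1 and (15) give

$$\delta_{k+1}^{-\gamma}-\delta_k^{-\gamma}\ge\gamma\,\delta_k^{-1-\gamma}(\delta_k-\delta_{k+1})\ge\gamma\kappa/C.$$

Therefore

$$\delta_k=O(k^{-\nu/\mu}).\tag{22}$$

Since $\nu\ge\mu+1$, this proves the second estimate in (19).

For the first estimate fix $k\ge k_0$. Let $j\ge k$ be the first index at which the first alternative of (16) holds. At the indices $k,\dots,j-1$ the second alternative holds, so (20) applies there with $\beta=1/\nu$. Thus

$$\|x^{(k)}-\bar x\|\le\|x^{(j)}-\bar x\|+C'(\delta_k^{1/\nu}-\delta_j^{1/\nu})\le(C+C')\,\delta_k^{1/\nu}.$$

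If there is no such $j$, we obtain the same bound by summing (20) to infinity. Now (22) gives $\|x^{(k)}-\bar x\|=O(k^{-1/\mu})$.

(b) A local maximizer $\bar x$ is a fixed point. Decrease $\varepsilon$ so that $f<f(\bar x)$ on $(B\cup y(B))\setminus\{\bar x\}$. By (15), $\bar x$ is the only fixed point in $B$. Moreover, $\delta_k\ge\delta_{k+1}\ge0$ whenever $x^{(k)}\in B$, so (20) remains valid for such $k$. For $x^{(0)}$ near $\bar x$, condition (21) holds with $k_0=0$. The iterates then converge to a fixed point in $B$, which must be $\bar x$, and (a) gives (19). $\square$

**Remark 1** Under SC, the number $\bar n$ in (3) is the size of the support of $\bar x$. In contrast to the case $d=2$, however, SC does not imply linear convergence. Take $n=2$ and $f=\alpha-(x_1-\frac12)^d$ on $\Delta_2$ with $\alpha$ large. For small $z=x_1-\frac12>0$ the iteration reads $z\mapsto z-x_1x_2z^{d-1}/f$. It converges to an interior point with error $\asymp k^{-1/(d-2)}$.

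## 5 Examples with slow convergence

Chains of monomials are a classical source of large Łojasiewicz exponents (see, e.g., [11]). A large exponent alone does not give a slow sequence (2), since the iterates may leave the region where the gradient is small. We keep them there by a discrete version of Ważewski's retraction argument.

**Lemma 5** *Let $h$ be a real polynomial of degree at most $d$ in $x_1,\dots,x_m$. Assume that $h$ is weighted homogeneous of degree $q>1$, with weights $w_1=1$ and $1<w_i<q$ for $i\ge2$. Put $G(\xi)=h(1,\exp\xi_2,\dots,\exp\xi_m)$ and suppose that*

(i) *$G(0)>0$ and $\nabla G(0)=0$;*

(ii) *the principal submatrix of $\nabla^2G(0)$ on each nonempty set $\{i\ge2\mid w_i\ge w\}$, $w\in\mathbb R$, is nonsingular.*

*Then for every $n\ge m+1$ there are a symmetric tensor $A>0$ of order $d$ and $0<x^{(0)}\in\Delta_n$ such that the iterates (2) and their limit $\bar x$ satisfy*

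$$\|x^{(k)}-\bar x\|\asymp k^{-1/\lambda},\qquad f(\bar x)-f(x^{(k)})\asymp k^{-1-1/\lambda}\tag{23}$$

*with $\lambda=q-1$.*

**Proof** It suffices to treat $n=m+1$. Indeed, if the last variable is replaced by a sum of several variables, their ratios stay constant under (2) and the iteration is otherwise unchanged.

Let $f=\alpha-h(x_1,\dots,x_m)$ on $\Delta_n$, with $\alpha$ so large that $A>0$, and let $\bar x=(0,\dots,0,1)$. By (4) and $\sum_ix_ig_i=1$,

$$g_i=1-\frac{\partial_ih-\sum_{j\le m}x_j\partial_jh}{d(\alpha-h)},\qquad i\le m.$$

Substitute $x_1=\tau$ and $x_i=\tau^{w_i}\exp\xi_i$ for $2\le i\le m$. Then

$$h=\tau^qG,\qquad x_i\partial_ih=\tau^q\partial_iG\quad(i\ge2),\qquad x_1\partial_1h=\tau^q\Bigl(qG-\sum_{i\ge2}w_i\partial_iG\Bigr).$$

One step of (2) gives $\tau^+=\tau g_1$ and $\xi_i^+=\xi_i+\log g_i-w_i\log g_1$. Since $1<w_i<q$, condition (i) yields

$$\tau^+=\tau-\frac{\tau^q}{d\alpha}\bigl(qG(0)+O(\|\xi\|)+o(1)\bigr),\qquad\xi^+=\xi-\Lambda\bigl(\nabla^2G(0)\xi+O(\|\xi\|^2)+o(1)\bigr).\tag{24}$$

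Here $\Lambda=\operatorname{diag}(\tau^{q-w_i})/(d\alpha)$, and $o(1)$ refers to $\tau\to0$, uniformly for small $\xi$.

Order the variables so that $w_2\ge\dots\ge w_m$, and group equal weights into blocks. By (ii), block elimination followed by orthogonal diagonalization of the pivots gives $\nabla^2G(0)=U^T\Sigma U$. Here $\Sigma$ is diagonal and nonsingular, and $U$ is block upper triangular with orthogonal block diagonal part $U_0$. Then $U\Lambda=\Lambda(U_0+o(1))$, and $U_0U^T$ is lower triangular with unit diagonal. In the coordinates $\eta=U\xi$ we obtain

$$\eta_j^+=\eta_j-\gamma_j(\eta_j+R_j),\qquad\gamma_j=\Lambda_{jj}\Sigma_{jj},\qquad|R_j|\le C\Bigl(\sum_{i<j}|\eta_i|+\|\eta\|^2\Bigr)+o(1).$$

Let $\Omega$ be the box $|\eta_j|\le\varepsilon_j:=\varepsilon M^j$, $2\le j\le m$. Choose first $M$ large, then $\varepsilon$ small, and then $\tau_0$ small. On $(0,\tau_0]\times\Omega$ we then have $x>0$, $|R_j|\le\varepsilon_j/2$, $|\gamma_j|\le1$, $\tau^+\ge\tau/2$ and $\tau-\tau^+\asymp\tau^q$.

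If $\Sigma_{jj}>0$, then $\eta_j^+=(1-\gamma_j)\eta_j-\gamma_jR_j$ stays in $[-\varepsilon_j,\varepsilon_j]$. Call the other indices unstable. For these, $\eta_j=\pm\varepsilon_j$ implies $\pm\eta_j^+>\varepsilon_j$.

Modify the map by projecting each unstable $\eta_j^+$ onto $[-\varepsilon_j,\varepsilon_j]$. The modified map is continuous and preserves each unstable facet $\eta_j=\pm\varepsilon_j$. Start with $\tau=\tau_0$ and with the stable coordinates equal to zero. By the Poincaré–Miranda theorem, for every $k$ the unstable starting coordinates can be chosen so that all unstable coordinates vanish after $k$ modified steps. No projection has been active in these steps, since a projected coordinate remains on its facet.

So the starting values $\eta\in\Omega$ whose first $k$ true iterates lie in $\Omega$ form a decreasing sequence of nonempty compact sets. Start in their intersection. Then the increments of $\tau_k^{1-q}$ lie between two positive constants, so $\tau_k\asymp k^{-1/(q-1)}$. Finally, $\|x^{(k)}-\bar x\|\asymp\tau_k$ and $h\asymp\tau_k^q$, which gives (23). $\square$

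Condition (ii) can be checked by adding up coefficients.

**Lemma 6** *Let $\nabla G(0)=0$. Suppose that a group of $l$ variables among $x_2,\dots,x_m$ occurs in exactly $l+1$ monomials of $h$, and that the $(l+1)\times l$ matrix $M$ of the corresponding exponents has rank $l$. If the coefficients of these monomials have nonzero sum, then the principal submatrix of $\nabla^2G(0)$ on this group is nonsingular.*

**Proof** Let $c$ be the vector of these coefficients. Since $\nabla G(0)=0$, it spans the kernel of $M^T$. The submatrix equals $M^T\operatorname{diag}(c)M$. If it annihilates $\xi$, then $\operatorname{diag}(c)M\xi=\vartheta c$ for some $\vartheta$, that is, $M\xi=\vartheta e$. From $0=c^TM\xi=\vartheta\,c^Te$ we get $\vartheta=0$, and so $\xi=0$. $\square$

For each group used below, deleting one row of $M$ and reordering leaves a triangular matrix with nonzero diagonal. So the rank condition holds.

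**Example 1** For $m=1$ take $h=x_1^d$. Lemma 5 gives $\lambda=d-1$.

**Example 2** Let $d\ge4$ and $m\ge3$, or $d\ge6$ and $m=2$. Let $r,s$ be the numbers $\lfloor d/2\rfloor-1$ and $\lfloor d/2\rfloor$, ordered so that $s-r=(-1)^m$. With $x_{m+1}$ replaced by $1$, put

$$h=s\,(x_1x_2)^rx_3^{d-2r}-r\,x_2^sx_3^{d-2s}+d(s-r)\sum_{i=3}^m\Bigl(-\frac1D\Bigr)^{i-2}x_i^Dx_{i+1}.$$

This polynomial has degree at most $d$. It is weighted homogeneous of degree $q=rsD^{m-2}$ for the weights

$$w_1=1,\qquad w_2=2w_3+(s-r)r,\qquad w_i=\frac qd\Bigl(1-\bigl(-\tfrac1D\bigr)^{m+1-i}\Bigr)\quad(3\le i\le m+1).$$

This follows from $Dw_i+w_{i+1}=q$ and $dw_3=q-(s-r)rs$.

For $m\ge3$ the weights $w_3,\dots,w_m$ are positive integer multiples of $rs\ge2$, and $w_2\ge w_3$. For $m=2$ we have $w_2=r\ge2$. All weights are below $q$, since each variable occurs in a monomial of degree at least two. Differentiation gives $\partial_ih(e)=0$ for $i\ge2$. Euler's relation then gives $q\,h(e)=\partial_1h(e)=rs>0$. So (i) holds.

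Each set in (ii) splits into maximal intervals $\{i,\dots,j\}$, and different intervals share no monomial. We have $i\ne3$ because $w_2\ge w_3$. Such an interval occurs in exactly $j-i+2$ monomials. For $i=2$ their coefficients sum to $(s-r)(-1/D)^{j-2}\ne0$. For $i\ge4$ they form a geometric progression with ratio $-1/D$, which also has nonzero sum. By Lemma 6, (ii) holds, and we obtain $\lambda=rsD^{m-2}-1$.

**Example 3** Let $d=3$ and let $r\ge2$ be even. In the $m=r+5$ variables $x_1,u_1,u_2,u_3,v_0,\dots,v_r$, and with $v_{r+1}:=1$, put

$$h=x_1u_1^2-2u_1u_2u_3+\tfrac23u_2^3-v_0^2+2u_3v_0v_1-\sum_{i=1}^r\bigl(-\tfrac12\bigr)^{i-1}v_i^2v_{i+1}.$$

This polynomial is weighted homogeneous of degree $q=3\cdot2^{r-1}$ for the following weights.

| $x_1$ | $u_1$ | $u_2$ | $u_3$ | $v_0$ | $v_i$, $1\le i\le r$ |
|---|---|---|---|---|---|
| $1$ | $\frac{q-1}2$ | $\frac q3$ | $\frac q6+\frac12$ | $\frac q2$ | $\frac q3\bigl(1-(-\frac12)^{r+1-i}\bigr)$ |

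At $e$ all partial derivatives except the first vanish, and $h(e)=1/q$. So (i) holds. Lemma 6 gives (ii) for the set of all $r+4$ variables other than $x_1$.

Among these variables $u_3$ has the least weight, so every other set in (ii) omits $u_3$. If such a set contains $u_2$, it contains $u_1$. If it contains $v_1$, it contains $v_0$ and $v_2$. It therefore splits into groups of the forms

$$\{u_1\},\qquad\{u_1,u_2\},\qquad\{v_0,\dots,v_j\}\ \ (j\ne1),\qquad\{v_i,\dots,v_j\}\ \ (i\ge2),$$

no two of which share a monomial. For each group, the number of monomials exceeds the number of variables by one. The coefficient sums are $-1$, $-\frac13$, $\frac13+\frac23(-\frac12)^j$, and a geometric sum with ratio $-\frac12$, respectively. None of them vanishes. So (ii) holds, and we obtain $\lambda=3\cdot2^{r-1}-1$.

Together the examples show that Theorem 2 is sharp up to an absolute factor in $\mu$.

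**Theorem 3** *For all $n\ge2$ and $d\ge3$ there are a symmetric tensor $A>0$ of order $d$ and a starting point $0<x^{(0)}\in\Delta_n$ such that (23) holds with some*

$$\lambda\ge\tfrac1{64}(d-1)^{n-1}.$$

*For $d\ge4$ the factor $\frac1{64}$ can be replaced by $\frac1{10}$. For $n=2$ one can take $\lambda=d-1$.*

**Proof** Let $d\ge4$. If $n=2$, or if $n=3$ and $d\le5$, use Example 1. Otherwise use Example 2 with $m=n-1$. There $rs\ge D^2/8$ and $q\ge6$, so $\lambda\ge\frac56q\ge\frac5{48}D^{n-1}$.

Let $d=3$. For $n\le8$, Example 1 gives $\lambda=2\ge2^{n-1}/64$. For $n\ge9$ use Example 3 with the even number $r\in\{n-7,n-6\}$. Then $\lambda\ge2^r\ge2^{n-1}/64$. $\square$

## 6 Conclusion

For positive tensors of order $d\ge3$, every replicator sequence converges with error $O(k^{-1/(d-1)^{n-1}})$. The least number that can replace $(d-1)^{n-1}$ in this statement is determined up to a factor 64, and exactly for $n=2$. This answers the convergence question of [2] and, up to that factor, its question about the worst-case speed.

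The exact exponent for $n\ge3$ remains open. The slow sequences in Examples 2 and 3 use specially chosen starting points, and we do not claim that their limits are local maximizers. A better exponent may therefore hold for typical starting points or at local maximizers.
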